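# THREE-OPERATOR SPLITTING IN BANACH SPACES AND THE OPTIMAL DETERMINISTIC GAP RATE FOR TWO RESOLVENTS IN $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable inclusions $0\in(L+M+N)x$ in Banach spaces, where $L$ and $M$ are arbitrary maximal monotone operators and $N$ is cocoercive. In $L_p$, $1<p\le2$, we construct an algorithm that evaluates $N$ and the resolvents $(J_p+\lambda L)^{-1}$, $(J_p+\lambda M)^{-1}$ once per iteration and converges strongly without strong monotonicity. With a small constant step parameter, the restricted primal-dual gap of its averages is $O(1/n)$, as in Hilbert space. A slowly diminishing parameter $\gamma_n$ requires no constant of the problem and gives $O(1/(n\gamma_n))$. For $N=0$ we determine the best worst-case gap of deterministic methods using these resolvents in every infinite-dimensional $L_p$, $1<p<\infty$. Its order is $n^{-1}$ for $p\le2$ and $n^{-1/2-1/p}$ for $p\ge2$. For metric resolvents the same holds with $p$ replaced by its conjugate exponent. A variant of the algorithm has a polynomial gap rate in every smooth $q$-uniformly convex space.

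*2020 Mathematics Subject Classification:* 47H05, 47J25, 49M27, 90C60.

*Keywords:* Monotone inclusion, operator splitting, Bellman function, oracle complexity.

## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. An operator $A:E\to2^{E^*}$ is *$\eta$-strongly monotone* if
$$\langle x-y,u-v\rangle\ge\eta\|x-y\|^2\quad\text{whenever }u\in Ax,\ v\in Ay.$$
It is *monotone* if this holds with $\eta=0$, and *maximal monotone* if, in addition, its graph lies in no larger monotone graph. A map $N:E\to E^*$ is *$\mu$-cocoercive*, $\mu>0$, if
$$\langle x-y,Nx-Ny\rangle\ge\mu\|Nx-Ny\|^2\quad\text{for all }x,y\in E.$$
For $N=0$ we put $\mu=\infty$. Throughout, $L$ and $M$ are maximal monotone, $N$ is $\mu$-cocoercive, and the problem is to
$$\text{find }x\in E\text{ with }0\in Lx+Mx+Nx.\tag{1.1}$$

In a Hilbert space, Davis and Yin [7] solved (1.1) by the iteration
$$\begin{cases}a_n=(I+\lambda L)^{-1}s_n,\\ b_n=(I+\lambda M)^{-1}(2a_n-s_n-\lambda Na_n),\\ s_{n+1}=s_n+b_n-a_n,\end{cases}\tag{1.2}$$
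where $0<\lambda<2\mu$. For $N=0$ this is the Douglas–Rachford method. It converges weakly and has ergodic estimates of order $1/n$. Variable step-sizes are treated in [2].

Adamu, Ozsahin, Ibrahim and Sunthrayuth [1] sought a method for (1.1) that works in Banach spaces and needs no constants of the operators. Building on Malitsky and Tam [15] and Hieu, Vy and Quy [10], they studied
$$x_{n+1}=(J+\lambda_nL)^{-1}\big(Jx_n-\lambda_nMx_n-\lambda_{n-1}(Mx_n-Mx_{n-1})-\lambda_nNx_n\big),\tag{1.3}$$
where $J$ is the normalized duality map, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. They proved strong convergence in 2-uniformly convex, uniformly smooth spaces when $M$ is single-valued, Lipschitz and strongly monotone.

**Remark 1.1.** The hypothesis on $M$ also restricts the space. If $E$ is separable, such an $M$ has a Gâteaux derivative $A$ at some point [4, Theorem 6.42]. Then $\eta\|x\|^2\le\langle x,Ax\rangle\le\|A\|\|x\|^2$, so $E$ is isomorphic to a Hilbert space. Hence the theorem of [1] does not apply to $\ell_p$ or $L_p[0,1]$ when $p\ne2$.

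Less is known outside Hilbert space when both $L$ and $M$ are set-valued. Combettes and Nguyen [6] obtained strong convergence in reflexive spaces by combining resolvents with Bregman projections onto outer approximations of the Kuhn–Tucker set, but without a rate. The primal-dual estimates of Chambolle and Pock [5] and of Hohage and Homann [11] need quadratic uniform convexity for both variables. For (1.1) these variables lie in $E$ and $E^*$, so Kwapień's theorem [13] again leads to an isomorph of Hilbert space. Ma, Xiao and Zhao [14] proposed a Bregman Douglas–Rachford method and proved convergence under additional assumptions.

**Question A.** Can (1.1), with two set-valued operators, be solved in the classical Banach spaces at the Hilbert space rate? If not, what is the best rate?

We measure accuracy by the restricted gap of Definition 2.5, and write $p'=p/(p-1)$. For $L_p$, $1<p\le2$, Theorem 3.3 answers the question affirmatively and also gives strong convergence. If $N\ne0$, the exact order $1/n$ requires a lower bound on $\mu$ and a bound on a primal-dual solution. Diminishing step-sizes, as in [1], remove this requirement at the cost of an arbitrarily slowly growing factor.

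For $N=0$ we answer the question in all infinite-dimensional $L_p$ spaces. The answer depends on which of the two classical resolvents is available. The best worst-case gap of a deterministic method after $n$ evaluations has the following order (Corollary 3.6).

| Resolvent | $1<p\le2$ | $2\le p<\infty$ |
|---|---|---|
| $(J_p+\lambda A)^{-1}$ | $n^{-1}$ | $n^{-1/2-1/p}$ |
| $(I+\lambda J_p^{-1}A)^{-1}$ | $n^{-1/2-1/p'}$ | $n^{-1}$ |

Thus, for $p\ne2$, exactly one of the two resolvents supports the Douglas–Rachford rate. Theorem 3.4 gives a polynomial rate in a class of spaces containing all those of [1].

The main idea is to replace the usual sum of a primal and a dual Lyapunov functional by one that couples the two variables pointwise. Our coupling is a variant of the Bellman function of Nazarov and Treil [16], with the exponents exchanged so that it gives upper rather than lower second-order bounds. Sherman [21] used a related coupling for bilinear games. The form of the splitting step comes from Spingarn [22] and Eckstein and Svaiter [8], and the anchoring from Halpern [9] (see [12] for Banach spaces). The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [17]. Euclidean lower bounds for proximal oracles were proved by Woodworth and Srebro [23].

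## 2. Preliminaries

From now on $E$ is also smooth and strictly convex. We pair $E\times E^*$ with $E^*\times E$ by
$$\langle(x,w),(\xi,y)\rangle=\langle x,\xi\rangle+\langle y,w\rangle.$$
For real $t$ we write $t^{[\alpha]}=|t|^\alpha\operatorname{sgn}t$.

**Definition 2.1.** For $q>1$, the *duality map* $J_q:E\to E^*$ is the derivative of $\frac1q\|\cdot\|^q$. It is a strictly monotone bijection, its inverse is the map $J_{q'}$ of $E^*$, and $J=J_2$. In $L_p=L_p(\Omega)$ we have $J_px=x^{[p-1]}$ pointwise.

**Definition 2.2.** Let $A$ be maximal monotone and $\lambda>0$. We call $(J_q+\lambda A)^{-1}$ the *Bregman resolvent* and $(I+\lambda J_q^{-1}A)^{-1}$ the *metric resolvent* of $A$.

**Lemma 2.3.** ([3, 20]) *Let $A$ be maximal monotone. Both resolvents are single-valued and everywhere defined. The set $A^{-1}0$ is closed and convex, and the graph of $A$ is sequentially closed for the weak-times-norm topology. If $F$ is monotone, continuous and everywhere defined, then $A+F$ is maximal monotone.*

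**Lemma 2.4.** ([19, 24]) *If $E$ is $q$-uniformly convex, there is $c>0$ such that*
$$\tfrac1q\|x+h\|^q\ge\tfrac1q\|x\|^q+\langle h,J_qx\rangle+c\|h\|^q\qquad(x,h\in E).$$
*If $E$ is $s$-uniformly smooth, there is $C>0$ such that*
$$\tfrac1s\|x+h\|^s\le\tfrac1s\|x\|^s+\langle h,J_sx\rangle+C\|h\|^s\qquad(x,h\in E).$$
*Every uniformly convex space has an equivalent $s$-uniformly smooth norm for some $s\in(1,2)$. For $p\ge2$, $L_p$ is $p$-uniformly convex and 2-uniformly smooth.*

Our measure of accuracy is the restricted merit function of [18], applied to the primal-dual form of (1.1).

**Definition 2.5.** The *Kuhn–Tucker operator* is
$$T(x,w)=(Mx+Nx+w)\times(L^{-1}w-x),\qquad(x,w)\in E\times E^*.$$
Put $\mathcal Z=T^{-1}0$, $\ \mathbb B_R=\{(x,w):\|x\|\le R,\ \|w\|\le R\}$, and
$$\operatorname{Gap}_R(z)=\sup\{\langle z-z',\zeta'\rangle:\ z'\in\mathbb B_R,\ \zeta'\in Tz'\}.$$

A point $x$ solves (1.1) exactly when $(x,w)\in\mathcal Z$ for some $w$. By Lemma 2.3, $T$ is maximal monotone. Hence $z\in\mathcal Z$ if and only if $\operatorname{Gap}_R(z)\le0$ for every $R$. If $\mathbb B_R$ meets $\mathcal Z$, then $\operatorname{Gap}_R\ge0$.

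We now introduce the function behind our Lyapunov functional.

**Definition 2.6.** Let $1<p\le2$ and $r=p'$. Define $B:\mathbb R^2\to\mathbb R$ by
$$B(\xi,y)=\begin{cases}\frac1r|\xi|^r+\frac1p|y|^p,&|y|\ge|\xi|^{r-1},\\[2pt] \frac12|\xi|^r+\frac12|\xi|^{2-r}y^2,&|y|<|\xi|^{r-1}.\end{cases}$$

**Lemma 2.7.** *The function $B$ is $C^1$ and strictly convex, and*
$$\tfrac1r|\xi|^r+\tfrac1p|y|^p\le B(\xi,y)\le|\xi|^r+|y|^p.\tag{2.1}$$
*Put $\rho=\min\{1,|y|/|\xi|^{r-1}\}$, with $\rho=1$ when $\xi=0$. Then $\nabla B(0,0)=0$, and elsewhere*
$$B_\xi=\Big(\frac r2-\frac{r-2}2\rho^2\Big)\xi^{[r-1]},\qquad B_y=y\max\{|y|,|\xi|^{r-1}\}^{p-2}.\tag{2.2}$$

*Proof.* The case $p=2$ is clear, so let $p<2$. The two formulas and their gradients agree on $|y|=|\xi|^{r-1}$. Differentiation gives (2.2), since $(r-1)(p-2)=2-r$, and these derivatives tend to $0$ at the origin.

In the second region $B=\frac12|\xi|^r(1+\rho^2)$. So (2.1) follows from $\rho^p\le\frac p2\rho^2+1-\frac p2$. In that region,
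$$B_{\xi\xi}=\frac{r-1}2\big(r+(r-2)\rho^2\big)|\xi|^{r-2},\qquad B_{yy}=|\xi|^{2-r},\qquad B_{\xi y}^2=(r-2)^2\rho^2.\tag{2.3}$$
Thus $B_{\xi\xi}B_{yy}>(r-1)^2\rho^2\ge B_{\xi y}^2$, and the Hessian is positive definite. It is also positive definite in the interior of the first region, off the line $\xi=0$. Every other line meets the exceptional curves in finitely many points, and $B(0,y)=|y|^p/p$. Hence $B$ is strictly convex on every line. □

The next lemma is the key estimate. Put $d(x,a)=(x^{[p-1]}-a^{[p-1]})(x-a)$. We shall use the inequalities
$$d(x,a)\ge(p-1)\max\{|x|,|a|\}^{p-2}(x-a)^2,\qquad d(x,a)\ge\tfrac12\max\{|X|,|A|\}^{r-2}(X-A)^2,\tag{2.4}$$
where $x\ne a$, $X=x^{[p-1]}$ and $A=a^{[p-1]}$. The first follows by integrating $(p-1)|t|^{p-2}$. The second follows from
$$2d(x,a)=(|X|^{r-2}+|A|^{r-2})(X-A)^2+(|X|^{r-2}-|A|^{r-2})(X^2-A^2).$$

**Lemma 2.8.** *Let $\theta=(2r^24^r)^{1-r}$ and $0<\lambda\le1$. For $\xi,y,a,b\in\mathbb R$, put $(x,w)=\nabla B(\xi,y)$ and*
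$$h=\theta\big(a^{[p-1]}+b^{[p-1]}-2x^{[p-1]}\big),\qquad k=\theta\lambda(b-a).$$
*Then*
$$B(\xi+h,y+k)-B(\xi,y)-xh-wk\le\frac\theta2\big(d(x,a)+d(x,b)\big).\tag{2.5}$$

*Proof.* For $t\ge0$ define
$$P_t(k)=k^2\max\{t,|k|\}^{p-2},\qquad Q_t(h)=h^2\max\{t,|h|\}^{r-2},$$
with $P_t(0)=Q_t(0)=0$. Fix $t=|\xi|^{r-1}$. The left side of (2.5) equals $S_1+S_2+S_3$, where
$$\begin{aligned}S_1&=B(\xi,y+k)-B(\xi,y)-wk,\\ S_2&=B(\xi+h,y+k)-B(\xi,y+k)-B_\xi(\xi,y+k)h,\\ S_3&=\big(B_\xi(\xi,y+k)-B_\xi(\xi,y)\big)h.\end{aligned}$$

The function $g=B_y(\xi,\cdot)$ is odd and increasing, and it is concave on $[0,\infty)$. Its oscillation on an interval of length $|k|$ is therefore at most $2g(|k|)$. Hence $S_1\le2P_t(k)$.

In both regions $B_{\xi\xi}\le(r-1)^2|\xi|^{r-2}$; see (2.3). Hence $S_2\le(r-1)^22^{r-3}Q_{|\xi|}(h)$.

If $\xi=0$, then $S_3=0$. Otherwise (2.2) and $|\xi|^{r-2}t^{p-2}=1$ give
$$S_3\le(r-2)\min\{t,|k|\}\,|h|\le\frac{r-2}2\big(Q_{|\xi|}(h)+P_t(k)\big).$$

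By (2.2), $t\le|x|\le\frac r2t$. So $Q_{|\xi|}\le Q_{|x|^{p-1}}$ and $P_t\le\frac r2P_{|x|}$. Consequently
$$S_1+S_2+S_3\le r^22^{r-3}Q_{|x|^{p-1}}(h)+\frac{r^2}2P_{|x|}(k).$$
For $c\in\{a,b\}$, the inequalities (2.4) yield
$$Q_{|x|^{p-1}}\big(c^{[p-1]}-x^{[p-1]}\big)\le2^{r-1}d(x,c),\qquad P_{|x|}(c-x)\le2r\,d(x,c).\tag{2.6}$$
Both $P$ and $Q$ increase with the modulus of their argument. Multiplying the argument by $\varepsilon\in(0,1]$ multiplies their values by at most $\varepsilon^p$. Moreover,
$$|h|\le2\theta\max_c|c^{[p-1]}-x^{[p-1]}|,\qquad|k|\le2\theta\max_c|c-x|.$$
It follows that
$$S_1+S_2+S_3\le(2\theta)^p(r^24^{r-2}+r^3)\big(d(x,a)+d(x,b)\big)\le r^24^r\theta^p\big(d(x,a)+d(x,b)\big).$$
Since $r^24^r\theta^{p-1}=\frac12$, this proves (2.5). □

## 3. Main results

Let $U:E^*\times E\to\mathbb R$ be convex, continuous and Gâteaux differentiable, with $U(0)=0$. Denote its Fenchel conjugate by $U^*$. The theorems below specify $U$ and the parameters.

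**Algorithm 3.1.** (Anchored three-operator splitting)

**Step 0.** Fix $q>1$ and $\theta>0$. Set $\xi_1=0$, $y_1=0$ and $n=1$.

**Step 1.** Put $(x_n,w_n)=\nabla U(\xi_n,y_n)$, choose $\lambda_n\in(0,1]$, and compute
$$\begin{cases}a_n=(J_q+\lambda_nL)^{-1}(J_qx_n+\lambda_nw_n),\\ b_n=(J_q+\lambda_nM)^{-1}(J_qx_n-\lambda_nw_n-\lambda_nNx_n).\end{cases}$$

**Step 2.** Put
$$\xi_{n+1}=\frac n{n+1}\big(\xi_n+\theta(J_qa_n+J_qb_n-2J_qx_n)\big),\qquad y_{n+1}=\frac n{n+1}\big(y_n+\theta\lambda_n(b_n-a_n)\big).$$
Increase $n$ by one and go to Step 1.

The two resolvent steps produce
$$u_n=w_n+\frac{J_qx_n-J_qa_n}{\lambda_n}\in La_n,\qquad v_n=-w_n-Nx_n+\frac{J_qx_n-J_qb_n}{\lambda_n}\in Mb_n.$$
We write
$$\omega_n=(\xi_n,y_n),\quad z_n=(x_n,w_n),\quad\hat z_n=(b_n,u_n),\quad\zeta_n=(u_n+v_n+Nx_n,\ a_n-b_n).$$
Step 2 then reads $\omega_{n+1}=\frac n{n+1}\omega_n^+$, where $\omega_n^+=\omega_n-\theta\lambda_n\zeta_n$. A bar denotes a weighted average:
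$$\bar z_n=(\bar b_n,\bar u_n)=\frac1{\Lambda_n}\sum_{k=1}^nk\lambda_k\hat z_k,\qquad\Lambda_n=\sum_{k=1}^nk\lambda_k.$$
Finally, put
$$\begin{aligned}\Delta_n&=\langle x_n-a_n,J_qx_n-J_qa_n\rangle+\langle x_n-b_n,J_qx_n-J_qb_n\rangle,\\ D_n&=U(\omega_n^+)-U(\omega_n)-\langle z_n,\omega_n^+-\omega_n\rangle.\end{aligned}$$

**Lemma 3.2.** *Let $z'=(x',w')\in E\times E^*$ and $V(\omega)=U(\omega)-\langle z',\omega\rangle$. Then*
$$\theta\lambda_n\langle\hat z_n-z',\zeta_n\rangle=V(\omega_n)-V(\omega_n^+)+D_n-\theta\Delta_n,\tag{3.1}$$
$$\sum_{k=1}^nk\big(V(\omega_k)-V(\omega_k^+)\big)\le-(n+1)V(\omega_{n+1})\le(n+1)U^*(z').\tag{3.2}$$
*If $\zeta'\in Tz'$ and $M$ is $\eta$-strongly monotone with $\eta\ge0$, then*
$$\langle\hat z_n-z',\zeta'\rangle+\eta\|b_n-x'\|^2\le\langle\hat z_n-z',\zeta_n\rangle+\frac{\|x_n-b_n\|}\mu\min\{\|x_n-b_n\|,\|x_n-x'\|\}.\tag{3.3}$$

*Proof.* We have
$$\langle z_n-\hat z_n,\zeta_n\rangle=\langle x_n-a_n,u_n-w_n\rangle+\langle x_n-b_n,v_n+w_n+Nx_n\rangle=\Delta_n/\lambda_n.$$
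Together with $V(\omega_n^+)-V(\omega_n)=D_n-\theta\lambda_n\langle z_n-z',\zeta_n\rangle$, this gives (3.1).

Since $V$ is convex and $V(0)=0$, we have $(k+1)V(\omega_{k+1})\le kV(\omega_k^+)$. Summing and using $\omega_1=0$ gives (3.2).

Write $\zeta'=(v'+Nx'+w',\,a'-x')$ with $v'\in Mx'$ and $w'\in La'$. Then
$$\langle\hat z_n-z',\zeta_n-\zeta'\rangle=\langle a_n-a',u_n-w'\rangle+\langle b_n-x',v_n-v'\rangle+\langle b_n-x',Nx_n-Nx'\rangle.$$
The first two terms sum to at least $\eta\|b_n-x'\|^2$. With $g=\|Nx_n-Nx'\|$, the third is at least $\mu g^2-g\|x_n-b_n\|$. This is at least $-\|x_n-b_n\|^2/\mu$. Since $g\le\|x_n-x'\|/\mu$, it is also at least $-\|x_n-x'\|\|x_n-b_n\|/\mu$. This proves (3.3). □

**Theorem 3.3.** *Let $E=L_p(\Omega)$, $1<p\le2$, $r=p'$, and suppose that $\mathcal Z\cap\mathbb B_R\ne\emptyset$. Let $\{\gamma_n\}\subset(0,1]$ be nonincreasing, with $n\gamma_n^r\to\infty$. Run Algorithm 3.1 with*
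$$q=p,\qquad\theta=(2r^24^r)^{1-r},\qquad U(\xi,y)=\int_\Omega B(\xi,y),\qquad\lambda_n=\gamma_n(1+\|x_n\|)^{p-2}.$$
*There are constants $c,C>0$, depending only on $p$ and $R$, with the following properties.*

*(i) Suppose that $\gamma_n\le c\mu$ for some $n$, which is automatic if $\gamma_n\to0$ or $N=0$. Then $(x_n,w_n)$ converges strongly to a point of $\mathcal Z$, so $x_n$ converges strongly to a solution of (1.1). Moreover, $\operatorname{Gap}_R(\bar z_n)=O(1/(n\gamma_n))$.*

*(ii) If $\gamma_1\le c\mu$, then $\operatorname{Gap}_R(\bar z_n)\le C/(n\gamma_n)$ for every $n$.*

*Proof.* By Lemma 2.7, $U$ is convex, continuous and Gâteaux differentiable, and $\nabla U$ is $\nabla B$ applied pointwise. By (2.1), $U^*(x,w)$ lies between two positive multiples of $\|x\|^p+\|w\|^r$, with factors depending only on $p$. Hence $U^*$ is continuous and attains its minimum over $\mathcal Z$ at some $z^*$. Also $z^*\in\mathbb B_{R'}$ for some $R'\ge R$ depending only on $p$ and $R$. The optimality condition gives $\omega^*\in\partial U^*(z^*)$ such that
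$$\nabla U(\omega^*)=z^*,\qquad\langle z-z^*,\omega^*\rangle\ge0\quad\text{for all }z\in\mathcal Z.\tag{3.4}$$
Set $c=(p-1)/(12(1+R'))$, and let $n_0$ be the first index with $\gamma_{n_0}\le c\mu$.

We first establish a descent inequality. Integrating (2.5) gives
$$D_n\le\frac\theta2\Delta_n.\tag{3.5}$$
The first inequality of (2.4) and Hölder's inequality give
$$(p-1)\|x-b\|^2\le(\|x\|+\|b\|)^{2-p}\langle x-b,J_px-J_pb\rangle\qquad(x,b\in E).$$
Thus, with $\sigma_n=1+\|x_n\|$,
$$t^2\max\{\sigma_n,t\}^{p-2}\le\frac3{p-1}\Delta_n\qquad\text{for }t=\|x_n-a_n\|\text{ and for }t=\|x_n-b_n\|.\tag{3.6}$$

Let $z'\in\mathbb B_{R'}$ and $\zeta'\in Tz'$, and put $t=\|x_n-b_n\|$. Then $\|x_n-x'\|\le(1+R')\sigma_n$. For $n\ge n_0$, the last term of (3.3), multiplied by $\lambda_n$, is therefore at most
$$\frac{\gamma_n(1+R')}\mu\,\sigma_n^{p-2}\,t\min\{t,\sigma_n\}\le\frac{\gamma_n(1+R')}\mu\,t^2\max\{\sigma_n,t\}^{p-2}\le\frac14\Delta_n.$$
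Combining this with (3.1), (3.3) and (3.5), we obtain
$$\theta\lambda_n\langle\hat z_n-z',\zeta'\rangle+\frac\theta4\Delta_n\le V(\omega_n)-V(\omega_n^+)\qquad(n\ge n_0).\tag{3.7}$$
For $n<n_0$, the same inequality holds with $\theta\lambda_n\|x_n-b_n\|^2/\mu$ added on the right. Put
$$A_0=\frac\theta\mu\sum_{k<n_0}k\lambda_k\|x_k-b_k\|^2.$$
This number does not depend on $z'$, and it vanishes in case (ii). By (3.2),
$$\theta\Lambda_n\langle\bar z_n-z',\zeta'\rangle+\frac\theta4\sum_{k=1}^nk\Delta_k\le A_0-(n+1)V(\omega_{n+1})\le A_0+(n+1)U^*(z').\tag{3.8}$$

Take $z'=z^*$ and $\zeta'=0$. Then $V(\omega_{n+1})\le A_0$. By (2.1) and (2.2), the sequences $\{\omega_n\}$ and $\{z_n\}$ are bounded in terms of $p$, $R$ and $A_0$. Hence $\lambda_n\ge c_1\gamma_n$, where $c_1>0$ depends only on these quantities, and $\Lambda_n\ge c_1\gamma_nn(n+1)/2$. Taking the supremum in (3.8) over $z'\in\mathbb B_R$ and $\zeta'\in Tz'$ proves both gap estimates.

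It remains to prove strong convergence. Put
$$W(\omega)=U(\omega)-U(\omega^*)-\langle z^*,\omega-\omega^*\rangle\ge0.$$
Using the convexity of $W$ twice, together with $W(\omega^*)=0$, we get
$$W(\omega_{n+1})+\frac{\langle z_{n+1}-z^*,\omega^*\rangle}{n+1}\le W\Big(\omega_{n+1}+\frac{\omega^*}{n+1}\Big)\le\frac n{n+1}W(\omega_n^+).$$
By (3.7), $W(\omega_n^+)\le W(\omega_n)-\frac\theta4\Delta_n$ for $n\ge n_0$. Multiply by $n+1$ and sum. Since $\{z_n\}$ is bounded, there is a constant $A_1$ such that
$$(n+1)W(\omega_{n+1})\le A_1+\sum_{k=n_0}^n\beta_k,\qquad\beta_k=\langle z^*-z_k,\omega^*\rangle-\frac\theta4k\Delta_k.\tag{3.9}$$

We claim that $\limsup\beta_k\le0$. Otherwise $\beta_k\ge\varepsilon>0$ along a subsequence on which $z_k$ converges weakly to some $z$. Along it $k\Delta_k$ is bounded. Since $k\gamma_k^r\to\infty$, we get $\Delta_k/\lambda_k^r\to0$. By (3.6), $x_k-a_k\to0$ and $x_k-b_k\to0$. The first inequality of (2.6) gives
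$$\|J_px_k-J_pa_k\|^r+\|J_px_k-J_pb_k\|^r\le2^{r-1}\Delta_k=o(\lambda_k^r).$$
Therefore $\hat z_k-z_k\to0$ and $\zeta_k\to0$ in norm. Now $\zeta_k+(Nb_k-Nx_k,0)\in T\hat z_k$ and $N$ is Lipschitz, so $z\in\mathcal Z$ by Lemma 2.3. But $\langle z^*-z,\omega^*\rangle\ge\varepsilon$, contrary to (3.4). This proves the claim, and (3.9) gives $W(\omega_n)\to0$.

Write $\omega^*=(\xi^*,y^*)$ and $W(\omega_n)=\int_\Omega g_n$, where
$$g_n=B(\omega_n)-B(\omega^*)-\nabla B(\omega^*)\cdot(\omega_n-\omega^*)\ge0.$$
Every subsequence has a further subsequence along which $g_n\to0$ almost everywhere, with an integrable majorant. Strict convexity of $B$ then gives $\omega_n\to\omega^*$, and hence $z_n\to z^*$, almost everywhere. By (2.1), (2.2) and Young's inequality,
$$|x_n|^p+|w_n|^r\le C_p\big(|\xi_n|^r+|y_n|^p\big)\le C_p'\big(g_n+|\xi^*|^r+|y^*|^p\big).$$
Dominated convergence gives $z_n\to z^*$ in norm along this further subsequence. Hence the whole sequence converges. □

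In a general space there is no pointwise coupling available, and diminishing step-sizes take its place.

**Theorem 3.4.** *Let $E$ be smooth and $q$-uniformly convex. Let $|\cdot|$ be an equivalent $s$-uniformly smooth norm, where $1<s\le2$ and $s<q$. Put*
$$\tau=\frac1s-\frac1q\ \text{ if }N=0,\qquad\tau=\max\Big\{\frac1s-\frac1q,\ 1-\frac2q\Big\}\ \text{ otherwise}.$$
*Run Algorithm 3.1 with*
$$\theta=\tfrac12,\qquad\lambda_n=n^{-\tau},\qquad U(\xi,y)=\tfrac1{q'}\|\xi\|^{q'}+\tfrac1s|y|^s.$$
*Then $\operatorname{Gap}_R(\bar z_n)=O(n^{\tau-1})$ whenever $\mathcal Z\cap\mathbb B_R\neq\emptyset$. For $N=0$ the implied constant depends only on $R$, $q$, $s$ and the two norms. If $M$ is $\eta$-strongly monotone with $\eta>0$ and $x^*$ solves (1.1), then $\|\bar b_n-x^*\|^2=O(n^{\tau-1})$.*

*Proof.* Here $\xi_n=J_qx_n$, and the first component of $\omega_n^+$ is $\frac12(J_qa_n+J_qb_n)$. Put $\psi=\frac1q\|\cdot\|^q$. The Fenchel identity and Lemma 2.4 give
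$$\begin{aligned}\psi^*(J_qa)-\psi^*(J_qx)-\langle x,J_qa-J_qx\rangle&=\langle x-a,J_qx-J_qa\rangle-\big(\psi(a)-\psi(x)-\langle a-x,J_qx\rangle\big)\\&\le\langle x-a,J_qx-J_qa\rangle-c\|a-x\|^q.\end{aligned}$$
Let $t_n=\max\{\|a_n-x_n\|,\|b_n-x_n\|\}$. We use the convexity of $\psi^*$ for the first variable and Lemma 2.4 for the second. This gives
$$\varepsilon_n:=D_n-\frac12\Delta_n+\frac{\lambda_n}{2\mu}t_n^2\le\Big(C_1\lambda_n^st_n^s-\frac c4t_n^q\Big)+\Big(\frac{\lambda_n}{2\mu}t_n^2-\frac c4t_n^q\Big).$$

By Young's inequality, the first bracket is at most $C_2\lambda_n^{qs/(q-s)}\le C_2/n$. The second bracket is nonpositive for all $n$ if $N=0$, and for all large $n$ if $q=2$. In the remaining case it is at most $C_3\lambda_n^{q/(q-2)}\le C_3/n$. Hence $\sum_{k\le n}k\varepsilon_k\le An$ for some constant $A$, and we may take $A=C_2$ when $N=0$.

For $\zeta'\in Tz'$, Lemma 3.2 and the convexity of $\|\cdot\|^2$ now yield
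$$\frac{\Lambda_n}2\big(\langle\bar z_n-z',\zeta'\rangle+\eta\|\bar b_n-x'\|^2\big)\le An+(n+1)U^*(z').$$
The function $U^*$ is bounded on bounded sets, and $\Lambda_n\ge n^{2-\tau}/2$. Taking $\eta=0$ gives the gap estimate. Taking $z'\in\mathcal Z$ and $\zeta'=0$ gives the last assertion. □

We turn to lower bounds. A *deterministic method with $n$ queries* chooses pairs $(\xi_t,\lambda_t)\in E^*\times(0,\infty)$ for $t=1,\dots,n$, receives the answers $(J_p+\lambda_tL)^{-1}\xi_t$, and outputs $z\in E\times E^*$. Each query, and the output, may be an arbitrary function of the preceding answers and of the whole operator $M$.

**Theorem 3.5.** *Let $E=L_p(\Omega)$ be infinite-dimensional, $1<p<\infty$, and let $N=0$. There is $c_p>0$ with the following property. For every $n\ge1$ and every deterministic method with $n$ queries, there are maximal monotone operators $L,M$ such that $\mathcal Z\cap\mathbb B_1\ne\emptyset$ and the output satisfies*
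$$\operatorname{Gap}_1(z)\ge c_p\,n^{-\min\{1,\ 1/2+1/p\}}.$$

*Proof.* It is enough to prove this with radius $1$ replaced by a radius $R$ depending only on $p$. Indeed, dividing both graphs by $R$ divides the gap by $R^2$. A query $(\xi,\lambda)$ to the rescaled operator is answered by the query $(R^{p-1}\xi,R^{p-2}\lambda)$ to the original one.

*The setting.* Put $m=n+1$. Let $\kappa\ge1$ be a Lipschitz constant both for $t\mapsto t^{p-1}$ on $[1,3]$ and for its inverse. Set
$$S=\begin{cases}1,&p\le2,\\ m^{-1/p},&p>2,\end{cases}\qquad\delta=\frac{S^{1-p/2}}{2\kappa m}=\frac1{2\kappa}m^{-\min\{1,\,1/2+1/p\}}.$$
Then $\delta\sqrt m\le S$ and $\delta m^{1/p}\le1$.

Let $\Omega_0$ be the union of disjoint sets $I_0,I_1,\dots,I_m$, each with $4^m$ points of equal mass. Give $I_0$ total mass $1$, and each of the others total mass $1/m$. Put $I=I_1\cup\dots\cup I_m$. Using disjointly supported unit vectors of $E$ and their images under $J_p$, identify $F=L_p(\Omega_0)$ and $L_{p'}(\Omega_0)$ with subspaces of $E$ and $E^*$. This preserves the norms, the pairing and $J_p$. Every $u\in E^*$ defines a function on $\Omega_0$ by restriction to $F$, and we denote that function by $u$ as well.

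Let $M$ be the normal cone operator of the affine subspace $\{x\in F:x=2S\text{ on }I_0\}$. At points of this subspace, $Mx=\{v\in E^*:v=0\text{ on }I\}$.

We need one observation. Given $K\le4^m/2$ homogeneous linear conditions, there is a function $I_j\to[-1,1]$ that satisfies them and equals $\pm1$ outside at most $K$ points. Any extreme point of the corresponding section of the cube has this property.

*Choice of directions.* Let $\chi(t)$ be the point of $[1,3]$ nearest to $t^{[p'-1]}$. The function $\chi$ is $\kappa$-Lipschitz. Suppose the answers $a_1,\dots,a_{t-1}\in F$ have been given and the query $(\xi_t,\lambda_t)$ arrives. Use the observation to choose

- $e_t$, supported on $I_t$ and orthogonal to $1,a_1,\dots,a_{t-1}$ and $\chi(\xi_t)$;
- $f_t$, supported on $I_0$, orthogonal to $\xi_1,\dots,\xi_t$, and with mean zero on each cell of the partition of $I_0$ generated by $f_1,\dots,f_{t-1}$.

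There are $t+1\le4^m/2$ conditions on $e_t$. If the partition has at most $4^{t-1}$ cells, there are at most $4^{t-1}+t\le4^t/2$ conditions on $f_t$. The refined partition then has at most $2\cdot4^{t-1}+4^t/2=4^t$ cells. By induction the choices are always possible, and
$$\int e_t^2\ge\frac1{2m},\qquad\int f_t^2\ge\frac12.$$

We regard a vector of $\mathbb R^{2n}$ as having two components at each *level* $j=1,\dots,n$. Let $G(a,u)$ be the vector whose components at level $j$ are $m\int e_ja$ and $\sqrt m\int f_ju$. Say that $(a,u)\in F\times E^*$ has *weight* $\pi=(\alpha_j,\beta_j)_{j\le n}$ if
$$1\le a\le3\ \text{ and }\ u=-\delta m\sum_j\alpha_je_j+\nu\ \text{ on }I,\qquad a=2S-\delta\sqrt m\sum_j\beta_jf_j\ \text{ on }I_0,$$
where $\nu$ lies pointwise in the normal cone of $[1,3]$ at $a$. For two pairs with weights $\pi$ and $\tilde\pi$, monotonicity of the normal cone gives
$$\langle a-\tilde a,u-\tilde u\rangle\ge-\delta\,(\pi-\tilde\pi)\cdot\big(G(a,u)-G(\tilde a,\tilde u)\big).\tag{3.10}$$

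*The answer to query $t$.* Let $\Sigma_t$ be the simplex of probability vectors supported on levels at most $t$. For $\pi\in\Sigma_t$ define
$$a(\pi)=\chi\Big(\xi_t+\lambda_t\delta m\sum_{j\le t}\alpha_je_j\Big)\text{ on }I,\qquad a(\pi)=2S-\delta\sqrt m\sum_{j\le t}\beta_jf_j\text{ on }I_0,$$
and $u(\pi)=(\xi_t-J_pa(\pi))/\lambda_t\in E^*$. This pair has weight $\pi$ and depends continuously on $\pi$.

Let $\Gamma$ be the skew matrix whose entries in a row of level $i$ and a column of level $j$ equal $\frac14\operatorname{sgn}(i-j)$. By Brouwer's theorem, a continuous variational inequality on a simplex has a solution. So there is $\pi^t\in\Sigma_t$ such that
$$(\pi-\pi^t)\cdot(G^t+\Gamma\pi^t)\ge0\quad\text{for all }\pi\in\Sigma_t,\tag{3.11}$$
where $a_t=a(\pi^t)$, $u_t=u(\pi^t)$ and $G^t=G(a_t,u_t)$. Only directions already chosen enter (3.11). We answer $a_t$.

Let $\alpha,\beta$ and $X,Y$ be the components of $\pi^t$ and $G^t$ at level $t$. Since $e_t$ is orthogonal to $\chi(\xi_t)$,
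$$|X|\le\kappa\lambda_t\delta m\,\alpha.$$
On $I_0$, both $a_t$ and $\tilde a=a_t+\delta\sqrt m\,\beta f_t$ take values in $[S,3S]$. The function $\tilde a$ is constant on the cells generated by $f_1,\dots,f_{t-1}$. Thus $f_t$ is orthogonal to $\xi_t-\tilde a^{p-1}$, and
$$|Y|\le\kappa\lambda_t^{-1}S^{p-2}\delta m\,\beta.$$
The step-size cancels in the product: $|XY|\le\alpha\beta/4$. Hence $\min\{X,Y\}\le(\alpha+\beta)/4$. Test (3.11) with the two vertices of level $t$ and use $\pi^t\cdot\Gamma\pi^t=0$. This gives
$$\pi^t\cdot G^t\le\min\{X,Y\}+\tfrac14(1-\alpha-\beta)\le\tfrac14.\tag{3.12}$$

*Consistency of the answers.* By the choice of the later directions, $G^t$ vanishes at all levels above $t$. At those levels, the components of $\Gamma\pi^t$ equal $\frac14$. By (3.12), inequality (3.11) therefore holds for every $\pi\in\Sigma_n$. Adding these inequalities for two indices $s,t$ and using skewness gives $(\pi^t-\pi^s)\cdot(G^t-G^s)\le0$. By (3.10), the set $\{(a_t,u_t):t\le n\}$ is monotone.

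*The hidden solution.* Let $z=(x,w)$ be the output. By the observation, choose $e_m$ supported on $I_m$ and orthogonal to $1,a_1,\dots,a_n$, with $\langle x,e_m\rangle=0$ and $\int e_m^2\ge1/(2m)$. Define
$$x^*=2+\sum_{j=1}^m\frac{e_j}{2m\int e_j^2}\ \text{ on }I,\qquad x^*=2S\ \text{ on }I_0,$$
$$w^*=\sum_{j=1}^n\frac{f_j}{2\sqrt m\int f_j^2},\qquad w'=w^*-\tfrac12\delta m\,e_m.$$
Then $1\le x^*\le3$ on $I$, and $(x^*,w^*)$ has weight $0$. All components of $G(x^*,w^*)$ equal $\frac12$, and $m\int e_mx^*=\frac12$. By (3.10) and (3.12),
$$\langle a_t-x^*,u_t-w^*\rangle\ge\frac\delta4,\qquad\langle a_t-x^*,u_t-w'\rangle\ge\frac\delta4-\frac\delta4=0.$$
So the pairs $(a_t,u_t)$, $(x^*,w^*)$ and $(x^*,w')$ form a monotone set. Let $L$ be a maximal monotone extension of it. Since $J_pa_t+\lambda_tu_t=\xi_t$ and resolvents are single-valued, all our answers are correct for $L$.

Since $-w^*\in Mx^*$, we have $(x^*,w^*)\in\mathcal Z$ and $\zeta'=(w'-w^*,0)\in T(x^*,w')$. Moreover,
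$$\langle z-(x^*,w'),\zeta'\rangle=\tfrac12\delta m\langle x^*-x,e_m\rangle=\frac\delta4.$$

It remains to bound the norms. Clearly $\|x^*\|\le5$ and $\|w'-w^*\|\le\delta m^{1/p}\le1$. On the probability space $I_0$, the function $w^*$ is a sum of $n$ martingale differences, each bounded by $m^{-1/2}$. By the Azuma–Hoeffding inequality, the set $\{|w^*|>t\}$ has measure at most $2e^{-t^2/2}$. Hence $\|w^*\|_{p'}$ is bounded in terms of $p$.

Thus $(x^*,w^*)$ and $(x^*,w')$ lie in $\mathbb B_R$ for some $R$ depending only on $p$, and $\operatorname{Gap}_R(z)\ge\delta/4$. □

**Corollary 3.6.** *Let $E=L_p(\Omega)$ be infinite-dimensional, $1<p<\infty$, and let $N=0$. Consider deterministic methods that access $L$ and $M$ only through at most $n$ resolvent evaluations each, formed with $J_p$ and with arbitrary arguments and step-sizes. Let $\mathcal E_n$ be the infimum, over these methods, of the supremum of $\operatorname{Gap}_2$ at the output over all problems with $\mathcal Z\cap\mathbb B_1\ne\emptyset$. Up to factors depending only on $p$,*
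$$\mathcal E_n\asymp\begin{cases}n^{-\min\{1,\ 1/2+1/p\}}&\text{for Bregman resolvents},\\ n^{-\min\{1,\ 1/2+1/p'\}}&\text{for metric resolvents}.\end{cases}$$

*Proof.* For Bregman resolvents, the lower bound is Theorem 3.5. For $p\le2$, the upper bound is Theorem 3.3(ii) with $\gamma_n=1$. For $p>2$, it is Theorem 3.4 with $q=p$ and $s=2$.

For metric resolvents, pass to the operators $\widetilde M=L^{-1}$ and $\widetilde L=-M^{-1}(-\,\cdot)$ on $E^*=L_{p'}$. Their Kuhn–Tucker operator satisfies
$$\widetilde T(w,-x)=(L^{-1}w-x)\times(-Mx-w).$$
So the map $(x,w)\mapsto(w,-x)$ preserves Kuhn–Tucker points, the balls and the gaps. For maximal monotone $A$, the points
$$u=(J_{p'}+\lambda A^{-1})^{-1}y\qquad\text{and}\qquad a=(I+\lambda^{-1}J_p^{-1}A)^{-1}(y/\lambda)$$
determine each other through $J_{p'}u+\lambda a=y$. Thus the problem in $L_p$ with metric resolvents is equivalent, query by query, to the problem in $L_{p'}$ with Bregman resolvents. □

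**Remark 3.7.** These results compare with earlier work as follows.

1. Theorem 3.3 treats the full class of problems of Davis and Yin [7] in $L_p$, $1<p\le2$. In these spaces it adds a rate and a forward operator to the strong convergence known from [6], and it needs no auxiliary projections. The choice $\gamma_n=1/\log(n+2)$ uses no information about $L$, $M$ or $N$ and gives a gap of order at most $(\log n)/n$.

2. By Lemma 2.4, Theorem 3.4 with $q=2$ applies in every space considered in [1], with the same normalized duality map and with diminishing, non-summable step-sizes. It allows $M$ to be set-valued. In return it uses a resolvent of $M$, and its conclusions concern averages.

3. Theorem 3.5 shows that the loss for $p>2$ is inherent in the Bregman resolvent. No deterministic line search, inertial term or projection step can remove it.

## 4. Illustrations and applications

**Example 4.1.** Let $E=\ell_{1.5}$, the space used for illustration in [1], so that $E^*=\ell_3$. For the potential of Theorem 3.3, the first part of Step 1 is the coordinatewise rule
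$$(x_i,w_i)=\begin{cases}\big(\xi_i|\xi_i|,\ \ y_i^{[1/2]}\big),&|y_i|\ge\xi_i^2,\\[4pt] \Big(\dfrac{\xi_i|\xi_i|}2\Big(3-\dfrac{y_i^2}{\xi_i^4}\Big),\ \ \dfrac{y_i}{|\xi_i|}\Big),&|y_i|<\xi_i^2.\end{cases}$$
The first line consists of the two usual duality maps, and the second is the correction that couples them. For $N=0$, the optimal deterministic gap in this space has order $n^{-1}$ with Bregman resolvents and $n^{-5/6}$ with metric resolvents. In $\ell_3$ the two orders are exchanged.

**Example 4.2.** In $L_p$, $1<p\le2$, consider
$$\min_x\ f(x)+g(x)+h(x).$$
Here $f$ and $g$ are proper, convex and lower semicontinuous, and $h$ is convex and differentiable with $\mu$-cocoercive derivative. Take $L=\partial f$, $M=\partial g$ and $N=\nabla h$, and assume the hypotheses of Theorem 3.3(i). Then $x_n$ converges strongly to a minimizer $x^*$. Let $\Phi^*$ be the optimal value and put $\Phi(a,b)=f(a)+g(b)+h(b)$. We claim that
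$$\|\bar a_n-\bar b_n\|+|\Phi(\bar a_n,\bar b_n)-\Phi^*|=O\Big(\frac1{n\gamma_n}\Big).$$

Step 2 gives $(n+1)y_{n+1}=\theta\Lambda_n(\bar b_n-\bar a_n)$. Since $\{y_n\}$ is bounded, the first term has the stated order. If $(x^*,w^*)\in\mathcal Z$, then
$$\Phi(\bar a_n,\bar b_n)-\Phi^*\ge\langle\bar a_n-\bar b_n,w^*\rangle,$$
which gives the lower estimate for the objective.

For the upper estimate, convexity and the Lipschitz continuity of $\nabla h$ give
$$\Phi(a_k,b_k)-\Phi^*\le\langle\hat z_k-(x^*,0),\zeta_k\rangle+\frac1{2\mu}\|x_k-b_k\|^2.$$
Multiply by $k\lambda_k$ and sum over $k\le n$. The first terms contribute at most $O(n)$, by (3.1), (3.2) and (3.5). By (3.8), $\sum_{k\le n}k\Delta_k=O(n)$, so in particular $\{\Delta_k\}$ is bounded. Then (3.6) gives $\|x_k-b_k\|^2=O(\Delta_k)$, and the second terms also contribute $O(n)$. Dividing by $\Lambda_n$ and using Jensen's inequality proves the claim.

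**Conclusion.** In $L_p$, $1<p\le2$, a solvable inclusion with two set-valued operators and one cocoercive operator can be split with strong convergence and at the Hilbert space gap rate. Slowly diminishing step-sizes remove the need to know any constant, with an arbitrarily small loss in that rate. For two operators, the optimal deterministic gap rate has been determined in every infinite-dimensional $L_p$, $1<p<\infty$, for both classical resolvents formed with $J_p$. We have not determined the optimal rate in a general 2-uniformly convex space or for randomized methods. The value of $\theta$ in Theorem 3.3 is very small and has not been optimized.

## References

[1] A. Adamu, D.U. Ozsahin, A.H. Ibrahim and P. Sunthrayuth, *A technique with diminishing and non-summable step-size for monotone inclusion problems in Banach spaces*, Nonlinear Funct. Anal. Appl., **28**(4) (2023), 1051–1067.

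[2] F. Atenas, M.N. Dao and M.K. Tam, *Variable stepsize distributed forward-backward splitting methods as relocated fixed-point iterations*, arXiv:2601.15531 (2026).

[3] V. Barbu, *Nonlinear Differential Equations of Monotone Types in Banach Spaces*, Springer, 2010.

[4] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc., 2000.

[5] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal-dual algorithm*, Math. Program., **159** (2016), 253–287.

[6] P.L. Combettes and Q.V. Nguyen, *Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn–Tucker set*, J. Convex Anal., **23** (2016), 481–510.

[7] D. Davis and W. Yin, *A three-operator splitting scheme and its optimization applications*, Set-Valued Var. Anal., **25** (2017), 829–858.

[8] J. Eckstein and B.F. Svaiter, *A family of projective splitting methods for the sum of two maximal monotone operators*, Math. Program., **111** (2008), 173–199.

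[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[10] D.V. Hieu, L.V. Vy and P.K. Quy, *Three-operator splitting algorithm for a class of variational inclusion problems*, Bull. Iranian Math. Soc., **46** (2020), 1055–1071.

[11] T. Hohage and C. Homann, *A generalization of the Chambolle–Pock algorithm to Banach spaces with applications to inverse problems*, arXiv:1412.0126 (2014).

[12] F. Kohsaka and W. Takahashi, *Strong convergence of an iterative sequence for maximal monotone operators in a Banach space*, Abstr. Appl. Anal., **2004** (2004), 239–249.

[13] S. Kwapień, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math., **44** (1972), 583–595.

[14] S. Ma, L. Xiao and R. Zhao, *Bregman Douglas–Rachford splitting method*, arXiv:2509.08739 (2025).

[15] Y. Malitsky and M.K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim., **30** (2020), 1451–1472.

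[16] F. Nazarov and S. Treil, *The hunt for a Bellman function: applications to estimates for singular integral operators and to other classical problems of harmonic analysis*, St. Petersburg Math. J., **8** (1997), 721–824.

[17] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] Yu. Nesterov, *Dual extrapolation and its applications to solving variational inequalities and related problems*, Math. Program., **109** (2007), 319–344.

[19] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math., **20** (1975), 326–350.

[20] R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., **149** (1970), 75–88.

[21] J. Sherman, *Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow*, Proc. 49th ACM Symposium on Theory of Computing (2017), 452–460.

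[22] J.E. Spingarn, *Partial inverse of a monot operator*, Appl. Math. Optim., **10** (1983), 247–265.

[23] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., **29** (2016).

[24] H.K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16** (1991), 1127–1138.
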